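\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CMA}{\texttt{CMA}}
\newcommand{\NMCMA}{\texttt{NMCMA}}
\newcommand{\LS}{\mathtt{LS}}

\title{A short convergence proof for ease-controlled\\ Random Reshuffling gradient algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two methods of Seccia, Coppola, Liuzzi and Palagi for minimizing a finite sum of smooth, possibly non-convex functions. Both safeguard the epochs of an Incremental Gradient or Random Reshuffling method with a watchdog test and a derivative-free linesearch, which are monotone in one method and nonmonotone in the other. Their authors proved that each method has a stationary limit point if the sum is coercive and the components have Lipschitz gradients. We give a single short, self-contained proof for both methods. It needs no estimate on the inner iterates and none of the usual theory of nonmonotone linesearches. It also shows that the Lipschitz assumption can be dropped.
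\end{abstract}

\section{Introduction}

This paper concerns the unconstrained minimization of a finite sum,
\begin{equation}\label{eq:problem}
\min_{w\in\R^n}\ f(w)=\sum_{p=1}^P f_p(w),
\end{equation}
in which every $f_p:\R^n\to\R$ is continuously differentiable and no convexity is assumed. The training of a neural network is the typical example.

When $P$ is large, it is common to sweep through the components and take a gradient step on one of them at a time. The Incremental Gradient method (IG) uses the same order in every sweep, while Random Reshuffling (RR) draws a new order each time. Standard analyses combine Lipschitz continuity of the gradients with a growth, boundedness or convexity condition \cite{BT,Solodov,MKR}. An alternative is to monitor the objective and shrink the stepsize only when progress is insufficient, as Tseng did in \cite{Tseng}.

Seccia, Coppola, Liuzzi and Palagi \cite{SCLP} proposed two methods of the latter kind, the Controlled mini-batch Algorithm (\CMA) and its nonmonotone version (\NMCMA). These are built from the watchdog technique \cite{CPLP}, derivative-free extrapolation \cite{LS} and, for \NMCMA, the reference value of Grippo, Lampariello and Lucidi \cite{GLL}. The main theorem of \cite{SCLP} is stated there once for each method, as Propositions 7 and 12 (we use the numbering of the arXiv version):
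\begin{quote}
\emph{If $f$ has compact level sets and every $\nabla f_p$ is Lipschitz continuous, then the iterates of \CMA, and those of \NMCMA, have limit points, at least one of which is stationary.}
\end{quote}
The analysis in \cite{SCLP} consists of thirteen lemmas and propositions and treats the two methods separately. Its nonmonotone part rests on a lemma of Grippo and Sciandrone \cite{GS}, proved by an induction over the memory window that goes back to \cite{GLL}. Later variants of \CMA\ save function evaluations by using estimates of $f$ \cite{Light,Fast}. The analysis in \cite{Fast} keeps the original plan and works under further assumptions. We know of no earlier simplification of the proof.

\section{Assumptions and summary of contributions}

Apart from the continuous differentiability of the $f_p$, we make one assumption, which is in force throughout.

\begin{assumption}\label{ass:compact}
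For every $w^0\in\R^n$, the set ${\cal L}(w^0)=\{w\in\R^n: f(w)\le f(w^0)\}$ is compact.
\end{assumption}

In particular, $f$ is bounded below. We prove the theorem above for the unmodified algorithms, for all admissible parameters and for every sequence of permutations. Only elementary calculus is used. The argument is simpler than that of \cite{SCLP} in three places.
\begin{itemize}
\item[i)] The direction produced by a sweep is a continuous function of the starting point and the stepsize, and it equals $-\nabla f$ at stepsize zero. This observation replaces the recursive estimates of \cite[Lemma 1, Propositions 2 and 3]{SCLP}, and makes the Lipschitz assumption unnecessary.
\item[ii)] One upper limit shows that the stepsize tends to zero in both methods. We never need to know that $\{f(w^k)\}$ converges or that $\|w^{k+1}-w^k\|\to0$. Hence the forcing functions and the induction over the memory window \cite[Lemmas 9 and 13, Proposition 10]{SCLP} disappear.
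\item[iii)] Near a non-stationary point, the linesearch returns a step that is bounded away from zero, however small its initial step is. This bound replaces the splitting into three subsequences carried out in each of \cite[Propositions 7 and 12]{SCLP}.
\end{itemize}

Several ingredients are borrowed. From \cite{SCLP} we keep the use of the finiteness of the set of permutations, and the plan of seeking stationarity along the iterations that reduce the stepsize. That plan is standard in direct search \cite{KLT}. Locally uniform bounds on Armijo-type steps are classical \cite{Polak}. The fact behind ii), that a fixed decrease from the nonmonotone reference value cannot go on forever, appears in quantitative form in the complexity analyses \cite{CST,DTV}. Our contribution is to show that these elementary facts are all the theorem requires.

Section~\ref{sec:inner} deals with a single sweep. Section~\ref{sec:CMA} states the two algorithms and proves their convergence, and Section~\ref{sec:concl} concludes.

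\section{The mini-batch gradient iteration and its basic convergence property}\label{sec:inner}

Let a point $w^k$, a stepsize $\zeta^k$ and a permutation $I^k=(h^k_1,\dots,h^k_P)$ of $\{1,\dots,P\}$ be given. A sweep, or \emph{epoch}, computes
\begin{equation}\label{eq:inner}
\widetilde w^k_0=w^k,\qquad
\widetilde w^k_i=\widetilde w^k_{i-1}-\zeta^k\nabla f_{h^k_i}(\widetilde w^k_{i-1}),\quad i=1,\dots,P.
\end{equation}
It returns a direction and a trial point,
\begin{equation}\label{eq:dir}
d^k=-\sum_{i=1}^P\nabla f_{h^k_i}(\widetilde w^k_{i-1}),\qquad
\widetilde w^k=\widetilde w^k_P=w^k+\zeta^kd^k.
\end{equation}
The permutations $I^k$ are arbitrary, so what follows applies to IG and to every realization of RR.

\begin{lemma}\label{lem:dir}
If $w^k\to\bar w$ and $\zeta^k\to0$ along a subsequence, then $d^k\to-\nabla f(\bar w)$ along the same subsequence.
\end{lemma}

\begin{proof}
For a fixed permutation $I$, the direction is a function $D_I(w,\zeta)$ of the starting point $w\in\R^n$ and the stepsize $\zeta\ge0$. This function is continuous, because \eqref{eq:inner} and \eqref{eq:dir} express it as a finite composition of continuous maps. For $\zeta=0$ all inner points equal $w$, so $D_I(w,0)=-\nabla f(w)$. There are finitely many permutations, and therefore, along the subsequence,
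\[
\|d^k+\nabla f(\bar w)\|\le\max_I\|D_I(w^k,\zeta^k)-D_I(\bar w,0)\|\to0.\qedhere
\]
\end{proof}

\section{Controlled mini-batch Algorithms}\label{sec:CMA}

We recall the two methods of \cite{SCLP} in a common notation. Both start from any $w^0\in\R^n$ and $\zeta^0>0$, and have parameters $\tau>0$ and $\theta,\gamma,\delta\in(0,1)$. Given an integer $M\ge0$, they measure progress against the reference value
\begin{equation}\label{eq:ref}
R^k=\max_{0\le j\le\min\{k,M\}}f(w^{k-j}),
\end{equation}
which satisfies $R^k\ge f(w^k)$. Their linesearches are instances of Algorithm~\ref{alg:LS}. The procedure EDFL of \cite{SCLP} is the case $q=1$ with $R=f(w)$, and NMEDFL is the case $q=2$.

\begin{algorithm}[H]
\caption{Extrapolation linesearch $\LS_q(R,w,d,\zeta)$, for $q\in\{1,2\}$}\label{alg:LS}
\begin{algorithmic}[1]
\State $\alpha\gets\zeta$
\State \textbf{if} $f(w+\alpha d)>R-\gamma\alpha^q\|d\|^2$ \textbf{then return} $0$
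\While{$f(w+(\alpha/\delta)d)\le\min\{R-\gamma(\alpha/\delta)^q\|d\|^2,\ f(w+\alpha d)\}$}
\State $\alpha\gets\alpha/\delta$
\EndWhile
\State \textbf{return} $\alpha$
\end{algorithmic}
\end{algorithm}

\subsection{Monotone Controlled mini-batch Algorithm}

\CMA\ (Algorithm~\ref{alg:CMA}) has $q=1$ and $M=0$, so that $R^k=f(w^k)$. When neither the watchdog test nor the linesearch supplies a positive step, it falls back on
\[
\beta^k=\begin{cases}\zeta^k&\text{if }f(\widetilde w^k)\le f(w^0),\\ 0&\text{otherwise.}\end{cases}
\]

\begin{algorithm}[H]
\caption{Iteration $k$ of \CMA}\label{alg:CMA}
\begin{algorithmic}[1]
\State Compute $\widetilde w^k$, $d^k$ and $R^k$ by \eqref{eq:inner}--\eqref{eq:ref}
\If{$f(\widetilde w^k)\le R^k-\gamma\zeta^k$}
\State $\zeta^{k+1}=\zeta^k$, \ $\alpha^k=\zeta^k$ \Comment{case (a)}
\ElsIf{$\|d^k\|\le\tau\zeta^k$}
\State $\zeta^{k+1}=\theta\zeta^k$, \ $\alpha^k=\beta^k$ \Comment{case (b)}
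\Else
\State $\widetilde\alpha^k=\LS_1(R^k,w^k,d^k,\zeta^k)$
\State $\alpha^k=\widetilde\alpha^k$ if $\widetilde\alpha^k>0$, and $\alpha^k=\beta^k$ otherwise
\State \textbf{if} $\widetilde\alpha^k\|d^k\|^2\le\tau\zeta^k$ \textbf{then} $\zeta^{k+1}=\theta\zeta^k$ \Comment{case (c)}
\State \textbf{else} $\zeta^{k+1}=\zeta^k$ \Comment{case (d)}
\EndIf
\State Choose any $w^{k+1}$ with $f(w^{k+1})\le f(w^k+\alpha^kd^k)$
\end{algorithmic}
\end{algorithm}

\subsection{Nonmonotone Controlled mini-batch Algorithm}

\NMCMA\ (Algorithm~\ref{alg:NMCMA}) has $q=2$ and an arbitrary memory $M$. Its iterations fall into the same four cases.

\begin{algorithm}[H]
\caption{Iteration $k$ of \NMCMA}\label{alg:NMCMA}
\begin{algorithmic}[1]
\State Compute $\widetilde w^k$, $d^k$ and $R^k$ by \eqref{eq:inner}--\eqref{eq:ref}
\If{$f(\widetilde w^k)\le R^k-\gamma\max\{\zeta^k,\zeta^k\|d^k\|\}$}
\State $\zeta^{k+1}=\zeta^k$, \ $\alpha^k=\zeta^k$ \Comment{case (a)}
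\ElsIf{$\|d^k\|\le\tau\zeta^k$}
\State $\zeta^{k+1}=\theta\zeta^k$, \ $\alpha^k=0$ \Comment{case (b)}
\Else
\State $\alpha^k=\widetilde\alpha^k=\LS_2(R^k,w^k,d^k,\zeta^k)$
\State \textbf{if} $(\widetilde\alpha^k)^2\|d^k\|^2\le\tau\zeta^k$ \textbf{then} $\zeta^{k+1}=\theta\zeta^k$ \Comment{case (c)}
\State \textbf{else} $\zeta^{k+1}=\zeta^k$ \Comment{case (d)}
\EndIf
\State $w^{k+1}=w^k+\alpha^kd^k$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

We begin with the linesearch. Both methods call it only when $\|d^k\|>\tau\zeta^k>0$, so part i) of the next lemma shows that they are well defined.

\begin{lemma}\label{lem:LS}
Let $d\ne0$, $\zeta>0$ and $R\ge f(w)$.
\begin{itemize}
\item[i)] Algorithm~\ref{alg:LS} terminates, and its output $\widetilde\alpha$ satisfies $f(w+\widetilde\alpha d)\le R-\gamma\widetilde\alpha^{\,q}\|d\|^2$.
\item[ii)] If $\zeta\le r\le1$ and
\begin{equation}\label{eq:slope}
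\nabla f(w+td)^Td+\gamma\|d\|^2\le0\qquad\text{for all }t\in[0,r],
\end{equation}
then $\widetilde\alpha>\delta r$.
\end{itemize}
\end{lemma}

\begin{proof}
i) The loop ends because $f$ is bounded below, whereas $R-\gamma(\zeta/\delta^j)^q\|d\|^2\to-\infty$ as $j\to\infty$. A positive output has passed a test that contains the stated inequality. For the output $0$, the inequality reads $f(w)\le R$.

ii) By \eqref{eq:slope}, the function $t\mapsto f(w+td)$ is decreasing on $[0,r]$, and on this interval
\[
f(w+td)\le f(w)-\gamma t\|d\|^2\le R-\gamma t^q\|d\|^2,
\]
since $t^q\le t$. Hence the procedure does not return $0$, and the while condition holds whenever $\alpha/\delta\le r$. On exit we therefore have $\widetilde\alpha/\delta>r$.
\end{proof}

From now on, the sequences are those generated by either \CMA\ or \NMCMA, and
\[
K=\{k:\ \zeta^{k+1}=\theta\zeta^k\}
\]
is the set of iterations in which case (b) or case (c) occurs. We next show that the iterates stay bounded and that the stepsize vanishes.

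\begin{proposition}\label{prop:step}
All the iterates $w^k$ lie in ${\cal L}(w^0)$, the set $K$ is infinite, and $\zeta^k\to0$.
\end{proposition}

\begin{proof}
In both methods $f(w^{k+1})\le f(w^k+\alpha^kd^k)$. The right-hand side is at most $R^k$ in case (a), when $\alpha^k=0$, and, by Lemma~\ref{lem:LS}\,i), when $\alpha^k=\widetilde\alpha^k$. The only other possibility is $\alpha^k=\beta^k>0$, and then it is at most $f(w^0)$. Thus $f(w^{k+1})\le\max_{j\le k}f(w^j)$, and the first claim follows by induction.

Let $c=\gamma\min\{1,\tau\}$. Then
\begin{equation}\label{eq:decrease}
f(w^{k+1})\le R^k-c\,\zeta^k\qquad\text{for all }k\notin K.
\end{equation}
In case (a) this follows from the watchdog test. In case (d) it follows from Lemma~\ref{lem:LS}\,i), because $(\widetilde\alpha^k)^q\|d^k\|^2>\tau\zeta^k$ and $\alpha^k=\widetilde\alpha^k$.

Suppose that $K$ is finite. Then, for all large $k$, \eqref{eq:decrease} holds and $\zeta^k$ equals a constant $\bar\zeta>0$. The number $\ell=\limsup_kf(w^k)$ is finite by the first claim. Since $R^k\le\sup_{j\ge k-M}f(w^j)$ for $k\ge M$, we have $\limsup_kR^k\le\ell$. Taking upper limits in \eqref{eq:decrease} gives $\ell\le\ell-c\bar\zeta$, which is impossible. So the non-increasing stepsize is multiplied by $\theta$ infinitely often, and it tends to zero.
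\end{proof}

The main result now follows. It contains Propositions 7 and 12 of \cite{SCLP}.

\begin{proposition}\label{prop:main}
Let $f_1,\dots,f_P$ be continuously differentiable, let Assumption~\ref{ass:compact} hold, and let $\{w^k\}$ be generated by \CMA\ or by \NMCMA. Then the subsequence $\{w^k\}_{k\in K}$ has limit points, and all of them are stationary. In particular, $\{w^k\}$ has a stationary limit point.
\end{proposition}

\begin{proof}
Limit points exist by Proposition~\ref{prop:step} and the compactness of ${\cal L}(w^0)$. Let $w^k\to\bar w$ along an infinite set $\bar K\subseteq K$, and suppose that $g=\nabla f(\bar w)\ne0$. Since $\zeta^k\to0$, Lemma~\ref{lem:dir} gives $d^k\to-g$ along $\bar K$.

The left-hand side of \eqref{eq:slope} is continuous in $(w,d,t)$, and at $(\bar w,-g,0)$ it equals $-(1-\gamma)\|g\|^2<0$. Hence there is $r\in(0,1]$, independent of $k$, such that \eqref{eq:slope} holds with $(w,d)=(w^k,d^k)$ for all large $k\in\bar K$. Because $\zeta^k\to0$ and $\|d^k\|\to\|g\|>0$ along $\bar K$, we can fix such a $k$ for which also
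\[
\|d^k\|>\tau\zeta^k,\qquad \zeta^k\le r,\qquad (\delta r)^q\|d^k\|^2>\tau\zeta^k.
\]
The first inequality excludes case (b), so iteration $k\in K$ is in case (c). By the second inequality and Lemma~\ref{lem:LS}\,ii), we have $\widetilde\alpha^k>\delta r$. The third then gives $(\widetilde\alpha^k)^q\|d^k\|^2>\tau\zeta^k$, which contradicts the test defining case (c).
\end{proof}

\begin{remark}
The while loop of Algorithm~\ref{alg:LS} can end for two reasons: sufficient decrease fails at $\alpha/\delta$, or $f(w+(\alpha/\delta)d)>f(w+\alpha d)$. The proofs of Propositions 7 and 12 in the arXiv version of \cite{SCLP} write out only the first. The omission is easily repaired, and Lemma~\ref{lem:LS}\,ii) covers both exits at once.
\end{remark}

\begin{remark}
In \cite{SCLP}, the free choice of $w^{k+1}$ is given up in \NMCMA\ in order to control $\|w^{k+1}-w^k\|$. This distance plays no role above. The same proof therefore applies if \NMCMA\ may choose any $w^{k+1}$ with $f(w^{k+1})\le f(w^k+\alpha^kd^k)$, and if its watchdog test is relaxed to $f(\widetilde w^k)\le R^k-\gamma\zeta^k$.
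\end{remark}

\begin{remark}
Proposition~\ref{prop:main} applies to the $\ell_2$-regularized sigmoidal networks used in the experiments of \cite{SCLP}, whose gradients need not be globally Lipschitz. For example, one hidden neuron and one sample give $f(u,v)=(v\sigma(u)-y)^2+\rho(u^2+v^2)$, with $\sigma(u)=1/(1+e^{-u})$ and $\rho>0$. This function is smooth and coercive, but $\partial_u^2f(0,v)=v^2/8+2\rho$ is unbounded.
\end{remark}

\section{Conclusions}\label{sec:concl}

The convergence of \CMA\ and \NMCMA\ comes down to two facts. The stepsize must be reduced infinitely often, because $f$ is bounded below. A small stepsize cannot be reduced near a non-stationary point, because the linesearch, if called there, extrapolates to a step bounded away from zero. Neither fact depends on the order of the components, on the length of the memory, or on a Lipschitz constant.

\end{document}
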